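\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Sharp Efficiency Bounds for Composite Expectile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite expectile regression pools several asymmetric squared losses in order to gain efficiency. We determine how much it can gain or lose asymptotically against least squares, when the levels and weights are fixed and both methods use the true support. For i.i.d.\ errors with finite variance and no atoms at the kinks of the score, we find the exact supremum and infimum of the relative efficiency for every choice of levels and positive weights. The supremum is always determined by two-point laws. With $L$ equally spaced, equally weighted levels, it equals $\{3(L+1)/(2L+4)\}^2$, and the best bounds valid for all $L$ are $1/4$ and $9/4$. On this grid, the best symmetric unimodal error density is the uniform, whose efficiency tends to about $1.206$ as $L$ grows, and the best normal scale mixture is the normal itself. No positive weights improve on least squares at any normal scale mixture. With symmetric weights and slowly diverging dimension, there is also no first-order gain in prediction error under heteroscedastic normal errors with bounded variances.
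\end{abstract}

\section{Introduction}

Least squares is efficient in linear regression when the errors are normal with a common variance. Genomic measurements often have outliers, skewness or unequal variances, and another loss may then do much better. Since the error law is seldom known, it is useful to know the largest gain and the largest loss that a given replacement can bring.

For composite quantile regression (CQR), the answer is favorable. Zou and Yuan (2008) showed that, with many levels, its efficiency relative to least squares can be arbitrarily large and always exceeds $0.70$. Their limit is the Wilcoxon efficiency, whose exact lower bound $0.864$ is due to Hodges and Lehmann (1956). Weighted combinations were developed by Bradic, Fan and Wang (2011) and Zhao and Xiao (2014), and the latter approach the information bound as levels are added.

Lin, Huang and Ma (2022) applied this construction to the asymmetric squared loss of Newey and Powell (1987). They used the resulting composite expectile regression (CER) for gene-environment (G-E) interaction analysis and gave the rate $\sqrt{s/n}$ for $s$ active effects. They motivated CER by a gain in efficiency from pooling levels, and they asked what happens as the number of levels grows, recalling that combined quantile estimators become efficient. The closest later work that we know is by Lin and Mou (2025). They derived the asymptotic variance of composite $L^p$-quantile regression, which is CER at $p=2$, and evaluated its efficiency numerically for particular error laws. To our knowledge, the extreme values of the efficiency of CER have not been determined.

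In this paper, we determine them for the estimator on the true support, with fixed levels and weights and i.i.d.\ errors of finite variance. Our main result reduces the maximization over error laws to two-point laws, for all levels and positive weights. On the grid of Lin, Huang and Ma, the efficiency is always below $9/4$. On that grid we also find the maximum over symmetric unimodal densities and over normal scale mixtures. The latter class contains the Student, Laplace, logistic and scale-contaminated normal laws (Andrews and Mallows, 1974), and CER never improves on least squares there. Efficiency bounds over restricted classes are a classical subject; see Loh (1984). The difficulty here is that the CER score depends on the error law through its expectiles.

The rest of the paper is arranged as follows. Section 2 defines the estimator and its efficiency. Section 3 states and proves the bounds, including one for heteroscedastic normal errors. Section 4 evaluates them and relates them to the published simulations. Section 5 concludes, and the Appendix proves a linearization lemma.

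\section{Methods}

In this section, we fix the model and record the shape of the CER score.

\subsection{Expectile regression}

Consider the model
\[
Y_i=b+\bx_i^T\bxi+\eps_i,\qquad \E\eps_i=0,\qquad i=1,\dots,n,
\]
and let $\bD$ be the $n\times d$ matrix with rows $\bx_i^T$. In G-E analysis, $\bx_i$ holds the $q$ environmental factors and the $s$ active genetic and interaction terms, so $d=q+s$.

Expectile regression at level $\tau\in(0,1)$ uses the loss $\rho_\tau(x)=\frac12|\tau-1(x<0)|x^2$. For a centered, nondegenerate error $\eps$, put
\[
A(x)=\E(x-\eps)_+,\qquad B(x)=\E(\eps-x)_+ ,
\]
so that $A(x)-B(x)=x$. The $\tau$-expectile $b_\tau$ is the unique solution of
\begin{equation}\label{eq:exp}
(1-\tau)A(b_\tau)=\tau B(b_\tau),\qquad\text{equivalently}\qquad b_\tau=(2\tau-1)\E|\eps-b_\tau|.
\end{equation}
It is strictly increasing in $\tau$, has the sign of $2\tau-1$, and lies in the interior of the convex hull of the support of $\eps$.

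\subsection{Composite expectile regression}

Fix levels $0<\tau_1<\dots<\tau_L<1$ and weights $w_l>0$ with $\sum_lw_l=1$. The CER estimator $\hat\bxi$ minimizes
\begin{equation}\label{eq:cer}
\sum_{i=1}^n\sum_{l=1}^Lw_l\,\rho_{\tau_l}(Y_i-a_l-\bx_i^T\bxi)
\end{equation}
jointly with the intercepts $a_1,\dots,a_L$. The single level $1/2$ gives the least squares estimator $\hat\bxi^{LS}$. We call the weights \emph{symmetric} if $\tau_{L+1-l}=1-\tau_l$ and $w_{L+1-l}=w_l$. The \emph{standard grid} is $\tau_l=l/(L+1)$ with $w_l=1/L$.

Lin, Huang and Ma (2022) use the standard grid, write each interaction coefficient as $\beta_j\gamma_{kj}$, and add minimax concave penalties. Suppose that a local minimizer of their objective has the true support, and that its nonzero penalized coordinates lie strictly inside the flat part of the penalty. The product parametrization is locally invertible there, and \eqref{eq:cer} is strictly convex, so this minimizer gives exactly $\hat\bxi$. Thus $\hat\bxi$ is the oracle that their procedure aims to reproduce.

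Write $b_l=b_{\tau_l}$ and define the score
\[
\psi_l(x)=|\tau_l-1(x<b_l)|(x-b_l),\qquad \psi=\sum_lw_l\psi_l .
\]
Then $\E\psi(\eps)=0$. With $\sigma^2=\E\eps^2$, the efficiency of CER relative to least squares is
\begin{equation}\label{eq:are}
e(\eps)=\frac{\sigma^2\{\E\psi'(\eps)\}^2}{\E\psi(\eps)^2},
\end{equation}
as Lemma \ref{lem:lin} below confirms. It does not depend on the scale of $\eps$. Put
\[
m=\sum_lw_l\tau_l,\qquad c_l=|2\tau_l-1|,\qquad \bar c=\sum_lw_lc_l .
\]
The step function $\psi'$ jumps by $w_l(2\tau_l-1)$ at $b_l$. Hence
\begin{equation}\label{eq:shape}
\begin{gathered}
\psi'\text{ is nonincreasing on }(-\infty,0]\text{ and nondecreasing on }[0,\infty),\\
\psi'(-\infty)=1-m,\qquad \psi'(0)=(1-\bar c)/2,\qquad \psi'(\infty)=m .
\end{gathered}
\end{equation}
On the standard grid, $\tau_l$ is the mean of the $l$th order statistic of $L$ independent uniform variables. Jensen's inequality therefore gives
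\begin{equation}\label{eq:grid}
\sum_lw_lc_l^{\,j}\le\int_0^1|2\tau-1|^j\,d\tau=\frac1{j+1},\qquad j\ge1 .
\end{equation}

\section{Statistical analysis}

In this section, we bound $e(\eps)$ over three nested classes of errors and then allow unequal variances. Throughout, $Z$ is standard normal. We use the following conditions.
\begin{enumerate}
\item The levels and weights are fixed. The matrix $\bD$ is deterministic, with centered columns and rank $d$. The vectors $\bu_i=(\bD^T\bD)^{-1/2}\bx_i$ satisfy $d\max_i\|\bu_i\|^2\to0$.
\item The errors are i.i.d.\ copies of $\eps$, where $\E\eps=0$, $0<\sigma^2<\infty$, and $P(\eps=b_l)=0$ whenever $\tau_l\ne1/2$.
\item The weights are symmetric. The errors are independent, with $\eps_i\sim N(0,\sigma_i^2)$, $0<\sigma_i\le C$ and $n^{-1}\sum_i\sigma_i\ge1/C$ for a constant $C$.
\end{enumerate}
Condition 1 is the leverage condition of Huber (1973). When all leverages are $O(d/n)$, it requires $d^2/n\to0$. Condition 2 holds for every centered density with finite variance and for every centered two-point law. Condition 3 is an alternative to Condition 2, and it lets $\sigma_i$ depend on the design in any way. Under it, $b_l$ and $\psi$ are defined from the average of the $n$ error laws.

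\begin{lemma}\label{lem:lin}
(i) Assume Conditions 1 and 2. If $d$ is fixed, then $(\bD^T\bD)^{1/2}(\hat\bxi-\bxi)$ converges in distribution to $N(0,\sigma^2I/e(\eps))$. If $d\to\infty$, then $\|\bD(\hat\bxi-\bxi)\|^2/d\to\sigma^2/e(\eps)$ in probability.

(ii) Assume Conditions 1 and 3 and $d\to\infty$. With $g_i=\E\psi'(\eps_i)$ and $\Gamma=\sum_ig_i\bu_i\bu_i^T$, we have, in Euclidean norm,
\begin{equation}\label{eq:lin}
(\bD^T\bD)^{1/2}(\hat\bxi-\bxi)=\Gamma^{-1}\sum_i\bu_i\psi(\eps_i)+o_p(\sqrt d).
\end{equation}
\end{lemma}

The proof uses standard arguments and is in the Appendix. For fixed $d$ and equal weights, the variance is that of Theorem 2.1 in Lin and Mou (2025). By part (i), $\sigma/\sqrt{e(\eps)}$ is the exact constant in the rate $\sqrt{s/n}$, measured in prediction norm, when $s\to\infty$ and $q$ is fixed.

\subsection{Arbitrary errors}

For $0\le p\le1$, let $\kappa_l(p)=p\tau_l+(1-p)(1-\tau_l)$ and
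\[
N(p)=pm+(1-p)(1-m),\qquad H(p)=\sum_lw_l\frac{\tau_l(1-\tau_l)}{\kappa_l(p)} .
\]

\begin{theorem}\label{thm:all}
For any levels and positive weights, over all errors satisfying Condition 2,
\[
\inf e(\eps)=\Big\{\frac{1-\bar c}{2\max(m,1-m)}\Big\}^2,\qquad
\sup e(\eps)=\max_{0\le p\le1}\Big\{\frac{N(p)}{H(p)}\Big\}^2 .
\]
The supremum is unchanged if $\eps$ is restricted to two-point laws. For symmetric weights, the infimum is $(1-\bar c)^2$ and is approached by mixtures of two centered normal laws. The supremum is then $(1-\sum_lw_lc_l^2)^{-2}$ and is attained when $P(\eps=\pm1)=1/2$. On the standard grid, the sharp bounds are
\begin{equation}\label{eq:main}
\frac14<\Big(\frac{k}{2k-1}\Big)^2\le e(\eps)\le\Big\{\frac{3(L+1)}{2(L+2)}\Big\}^2<\frac94,\qquad k=\lfloor L/2\rfloor+1 .
\end{equation}
\end{theorem}

\begin{proof}
First, we compute the efficiency at two-point laws. A Bernoulli$(p)$ variable with $0<p<1$ has expectiles $p\tau_l/\kappa_l(p)\in(0,1)$. Hence $\E\psi'=N(p)$, and the increment of $\psi$ between the two atoms is
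\begin{equation}\label{eq:H}
\sum_lw_l\Big[(1-\tau_l)\frac{p\tau_l}{\kappa_l(p)}+\tau_l\Big\{1-\frac{p\tau_l}{\kappa_l(p)}\Big\}\Big]=H(p).
\end{equation}
The centered law therefore has efficiency $\{N(p)/H(p)\}^2$. This ratio is continuous on $[0,1]$.

Next, we show that no law does better. Let $F$ be the distribution function of $\eps$, and put
\[
h(x)=\E\{\eps1(\eps>x)\}=B(x)+x\{1-F(x)\}=F(x)B(x)+\{1-F(x)\}A(x).
\]
This function is nonnegative, and it is positive in the interior of the convex hull of the support. Up to the factor $\sigma^2$, it is the zero-bias density of Goldstein and Reinert (1997). By Fubini's theorem, $\E\{\eps f(\eps)\}=\int f'h$ for Lipschitz $f$. Let $\mu=\E\{\eps\psi(\eps)\}/\sigma^2$, which is positive by \eqref{eq:shape}. The Cauchy--Schwarz inequality and the preceding identity give
\begin{equation}\label{eq:cs}
\sqrt{e(\eps)}\le\frac{\E\psi'(\eps)}{\mu},\qquad \int(\psi'-\mu)h=0 .
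\end{equation}
If $\mu\ge\min(m,1-m)$, then $\sqrt{e(\eps)}\le\max(m,1-m)/\min(m,1-m)$. This is the value of $N/H$ at $p=0$ or $p=1$. So assume that $\mu<\min(m,1-m)$. We will find one $p$ for which both $\E\psi'(\eps)\le N(p)$ and $\mu\ge H(p)$.

By \eqref{eq:shape} and \eqref{eq:cs}, there are points $x_-<x_+$ among the $b_l$ such that $\psi'\le\mu$ on $(x_-,x_+)$ and $\psi'>\mu$ outside $[x_-,x_+]$. The continuous function $x\mapsto\int_{-\infty}^x(\psi'-\mu)h$ is positive at $x_-$ and negative at $x_+$. Choose a zero $x_0\in(x_-,x_+)$. Then
\begin{equation}\label{eq:balance}
\int_{-\infty}^{x_0}(\psi'-\mu)h=\int_{x_0}^\infty(\psi'-\mu)h=0 .
\end{equation}
Set $p=P(\eps>x_0)\in(0,1)$. We have $\psi'\le1-m$ on $(-\infty,x_0]$ and $\psi'\le m$ on $(x_0,\infty)$. Thus $\E\psi'(\eps)\le N(p)$.

Now let $W=pA+(1-p)B>0$. Since $W'=F-(1-p)$ almost everywhere, $W^{-2}$ is nondecreasing to the left of $x_0$ and nonincreasing to the right. The sign pattern of $\psi'-\mu$ then gives
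\[
\frac{\psi'(x)-\mu}{W(x)^2}\le\frac{\psi'(x)-\mu}{W(x_-)^2}\quad(x<x_0),\qquad
\frac{\psi'(x)-\mu}{W(x)^2}\le\frac{\psi'(x)-\mu}{W(x_+)^2}\quad(x>x_0).
\]
Multiplying by $h$ and using \eqref{eq:balance}, we obtain
\begin{equation}\label{eq:tilt}
\int(\psi'-\mu)\frac{h}{W^2}\le0 .
\end{equation}
To evaluate this integral, let $V=pA/W$. (For $p=1/2$, this is the transform by which Jones (1994) represents expectiles as quantiles.) The function $V$ is locally Lipschitz, with $V(-\infty)=0$ and $V(\infty)=1$. Almost everywhere,
\[
V'=\frac{p\{FW-A(F-1+p)\}}{W^2}=p(1-p)\frac{h}{W^2}.
\]
By \eqref{eq:exp}, $V(b_l)=p\tau_l/\kappa_l(p)$, whatever the law of $\eps$. Hence \eqref{eq:H} gives
\[
\int\psi'\,dV=\sum_lw_l\big[(1-\tau_l)V(b_l)+\tau_l\{1-V(b_l)\}\big]=H(p).
\]
So \eqref{eq:tilt} says that $H(p)\le\mu$, which proves the formula for the supremum.

We turn to the infimum. By \eqref{eq:shape}, $\E\psi'(\eps)\ge(1-\bar c)/2$, and $\psi$ has Lipschitz constant $\max(m,1-m)$. Thus $\E\psi(\eps)^2=\operatorname{Var}\psi(\eps)\le\max(m,1-m)^2\sigma^2$, which gives the lower bound.

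For sharpness, let $\eps=S\zeta$, where $\zeta$ has a centered density with finite variance. The independent factor $S$ equals $1$ with probability $\delta$ and $\delta^2$ otherwise. As $\delta\to0$, we have $\E|\eps|\sim\delta\E|\zeta|$ and $\sigma^2\sim\delta\E\zeta^2$. By \eqref{eq:exp},
\begin{equation}\label{eq:bsize}
\frac{c_l\E|\eps|}{1+c_l}\le|b_l|\le\frac{c_l\E|\eps|}{1-c_l}.
\end{equation}
Every nonzero $b_l$ therefore has exact order $\delta$, while $\eps/\delta\to0$ in probability. Hence $\E\psi'(\eps)\to(1-\bar c)/2$. Also $\psi(x)=mx_+-(1-m)x_-+O(\delta)$ uniformly in $x$, where the subscripts now denote positive and negative parts. It follows that
\[
\frac{\E\psi(\eps)^2}{\sigma^2}\to\frac{m^2\E\zeta_+^2+(1-m)^2\E\zeta_-^2}{\E\zeta^2}.
\]
If $m=1/2$, take $\zeta=Z$. If $m>1/2$, take a centered gamma variable with shape $\theta\to0$ and unit scale, so that $\E\zeta_-^2\le\theta^2$ and $\E\zeta^2=\theta$. If $m<1/2$, take its negative.

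Finally, symmetric weights have $m=1/2$ and $N\equiv1/2$. The function $H$ is convex and symmetric about $1/2$, so its minimum is $H(1/2)=(1-\sum_lw_lc_l^2)/2$. On the standard grid, summation gives $1-\bar c=k/(2k-1)$ and $1-\sum_lw_lc_l^2=2(L+2)/\{3(L+1)\}$.
\end{proof}

\subsection{Symmetric unimodal errors}

The best case in Theorem \ref{thm:all} is bimodal. We next ask how much of the gain remains for more usual errors. Suppose that the weights and the error are symmetric. Pairing the levels $\tau$ and $1-\tau$ shows that $\psi$ is odd and that, for $x\ge0$,
\begin{equation}\label{eq:huber}
2\psi(x)=x-\sum_lw_lc_l\min(x,|b_l|)=(1-\bar c)x+\sum_lw_lc_l(x-|b_l|)_+ .
\end{equation}
Since $\E|\eps-b_l|=\E\max(|\eps|,|b_l|)$, equation \eqref{eq:exp} becomes
\begin{equation}\label{eq:symexp}
\E(|\eps|-|b_l|)_+/|b_l|=1/c_l-1\qquad(c_l>0).
\end{equation}

We compare a base error $\eps_0$, having a symmetric density and finite variance, with its scale mixtures $\eps=S\eps_0$. Here $S>0$ is independent of $\eps_0$ and $\E S^2<\infty$. Let $R=|\eps_0|$. Let $\phi$ and $z_l$ denote $2\psi$ and $|b_l|$ for the base error. Define
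\begin{gather*}
g_0=\E\phi'(R),\qquad v_0=\E\phi(R)^2,\qquad \E_*(\cdot)=\E(S^2\,\cdot)/\E S^2,\\
T(y)=P(R>y),\qquad \nu(y)=\E(R-y)_+/y,\qquad K(y)=\E\{\phi(R)(R-y)_+\}.
\end{gather*}
For each $l$ with $c_l>0$, put $\Lambda_l=|b_l|/S$, where $b_l$ is the expectile of the mixture. Applying \eqref{eq:symexp} to both errors gives
\begin{equation}\label{eq:constraint}
\E\nu(\Lambda_l)=\nu(z_l)=1/c_l-1 .
\end{equation}

\begin{lemma}\label{lem:mix}
In this setting, $e(S\eps_0)\le e(\eps_0)$ provided that, for every $l$ with $c_l>0$,
\begin{equation}\label{eq:star}
K(z_l)-\E_*K(\Lambda_l)\le\frac{v_0}{g_0}\{T(z_l)-\E T(\Lambda_l)\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi=2\psi$ for the mixture, $g=\E\Psi'(SR)$ and $J=\E\{\Psi(SR)S\phi(R)\}/\E S^2$. By \eqref{eq:huber},
\[
g=g_0-\sum_lw_lc_l\{T(z_l)-\E T(\Lambda_l)\},\qquad
J=v_0-\sum_lw_lc_l\{K(z_l)-\E_*K(\Lambda_l)\}.
\]
Thus \eqref{eq:star} implies $J\ge v_0g/g_0>0$. By Cauchy--Schwarz, $\E\Psi(SR)^2\ge J^2\E S^2/v_0$. Therefore
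\[
e(S\eps_0)\le\frac{\E R^2\,g^2v_0}{J^2}\le\frac{\E R^2\,g_0^2}{v_0}=e(\eps_0).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:uni}
Suppose that the weights are symmetric with $\bar c\le1/2$, as on the standard grid. Let $U$ be uniform on $[-1,1]$. Then $e(\eps)\le e(U)$ for every error with a symmetric unimodal density and finite variance. On the standard grid,
\[
\lim_{L\to\infty}e(U)=\frac{\pi^2}{3\pi^2+30\pi+24\pi\log2-96G-80}\approx1.206,
\]
where $G$ is Catalan's constant.
\end{theorem}

\begin{proof}
By Khintchine's representation, $\eps$ is a scale mixture of $U$. We verify \eqref{eq:star} for $\eps_0=U$, omitting the index $l$. Here $0<z<1$, $T(y)=(1-y)_+$ and $\nu(y)=(1-y)_+^2/(2y)$.

The function $\nu$ is convex and strictly decreasing on $(0,1]$, and it vanishes beyond $1$. Jensen's inequality and \eqref{eq:constraint} give $\E\min(\Lambda,1)\ge z$. So the right side of \eqref{eq:star} is nonnegative, and it suffices to show that $\E_*K(\Lambda)\ge K(z)$.

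Let $Q(t)=\int_t^1\phi=-K'(t)$ for $0<t\le1$. We claim that
\begin{equation}\label{eq:tangent}
K(z)-K(y)\le\frac{2Q(z)}{1-z^2}\,y^2\{\nu(z)-\nu(y)\},\qquad y>0 .
\end{equation}
Given the claim, divide by $y^2$, put $y=\Lambda$ and take expectations. The right side vanishes by \eqref{eq:constraint}, and $\Lambda^{-2}$ is proportional to $S^2$. Hence $\E_*K(\Lambda)\ge K(z)$.

For $y\ge1$, the left side of \eqref{eq:tangent} is constant and the right side increases. So let $y\le1$. Then the right side equals $Q(z)(y-z)y(1-yz)/\{z(1-z^2)\}$. Since $\bar c\le1/2$, we have $u\phi'(u)\le u\le2\phi(u)$, so $\phi(u)/u^2$ is nonincreasing. The ratio $3Q(t)/(1-t^3)$ is the average of this function over $[t,1]$ with weight $u^2$, so it is nonincreasing too. For either order of $y$ and $z$, it follows that
\[
K(z)-K(y)=\int_z^yQ(t)\,dt\le\frac{Q(z)}{1-z^3}\int_z^y(1-t^3)\,dt .
\]
Expansion verifies the identity
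\[
\frac{(y-z)y(1-yz)}{z(1-z^2)}-\frac{\int_z^y(1-t^3)\,dt}{1-z^3}=\frac{(y-z)^2\,\Pi(y)}{4z(1+z)(1-z^3)},
\]
where
\[
\Pi(y)=z(1+z)y^2-2z(2+z+z^2)y+(1+z)(4-z^3).
\]
The polynomial $\Pi$ decreases on $[0,1]$, and $\Pi(1)=(1-z)(4+5z+4z^2+z^3)>0$. This proves \eqref{eq:tangent}.

For the limit, \eqref{eq:constraint} gives $c_l=2z_l/(1+z_l^2)$. Thus, for almost every $u\in(0,1)$,
\[
\phi'(u)=1-\sum_lw_lc_l\,1\Big(c_l>\frac{2u}{1+u^2}\Big)\to\frac12+\frac{2u^2}{(1+u^2)^2}.
\]
By bounded convergence, $g_0\to\pi/4$ and
\[
4v_0\to\int_0^1\Big(u+2\arctan u-\frac{2u}{1+u^2}\Big)^2du=\frac{\pi^2}4+\frac{5\pi}2+2\pi\log2-8G-\frac{20}3 .
\]
The last step uses integration by parts and $\int_0^{\pi/4}\theta\tan\theta\,d\theta=G/2-(\pi\log2)/8$. Substitution in $e(U)=g_0^2/(3v_0)$ completes the proof.
\end{proof}

\subsection{Normal scale mixtures}

Next, we show that the gain disappears for the most common models of heavy tails.

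\begin{theorem}\label{thm:normal}
Let $\eps=SZ$, where $S>0$ is independent of $Z$ and $\E S^2<\infty$.

(i) For any levels and positive weights with some $\tau_l\ne1/2$, we have $e(\eps)<1$.

(ii) On the standard grid, $e(\eps)\le e(Z)$ for every $L$.
\end{theorem}

\begin{proof}
(i) For $t>0$, let $g(t)=\E\psi'(tZ)$. By \eqref{eq:shape}, Cauchy--Schwarz and Stein's identity,
\begin{equation}\label{eq:stein}
g\text{ is nondecreasing},\qquad \E\psi(tZ)^2\ge[\E\{Z\psi(tZ)\}]^2=t^2g(t)^2 .
\end{equation}
The inequality is strict because $\psi$ is not linear. Chebyshev's association inequality for monotone functions now gives
\[
\E\psi(\eps)^2>\E\{S^2g(S)^2\}\ge\E S^2\,\E g(S)^2\ge\sigma^2\{\E\psi'(\eps)\}^2 .
\]

(ii) We apply Lemma \ref{lem:mix} with $\eps_0=Z$, again omitting the index $l$. Let $f(t)=\sqrt{2/\pi}\,e^{-t^2/2}$ be the density of $R$. Put $R_t=(t^2+2\mathcal E)^{1/2}$, where $\mathcal E$ is standard exponential. Then $R_t$ has density $uf(u)/f(t)$ on $(t,\infty)$. Direct calculation gives
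\[
T'=-f,\qquad \nu'(t)=-\frac{f(t)}{t^2},\qquad K'=-rf,\qquad\text{where } r(t)=\E\frac{\phi(R_t)}{R_t}.
\]

\emph{Step 1: $v_0\ge\bar c$.} Write $M=1-T$. A centered disc has at least as much standard bivariate normal mass as a square of equal area. This gives the inequality of P\'olya (1949), $M(t)^2\le1-e^{-2t^2/\pi}$. Hence
\[
\frac{2t^2}3\ge-\log\{1-M(t)^2\}\ge\frac{2M(t)^2}{2-M(t)^2}.
\]
By \eqref{eq:constraint},
\[
\frac1c=1+\int_z^\infty\frac{dM(t)}{t^2}\le1+\int_{M(z)}^1\frac{2-x^2}{3x^2}\,dx=\frac{2+M(z)^2}{3M(z)}.
\]
So $M(z)\le c\{2+M(z)^2\}/3\le c$, and therefore $M(z)\le c(2+c^2)/3$. Using \eqref{eq:grid},
\[
g_0=1-\sum_lw_lc_lM(z_l)\ge1-\frac29-\frac1{15}=\frac{32}{45}.
\]
Stein's identity gives $g_0=\E\{R\phi(R)\}$. Thus $v_0\ge g_0^2>1/2\ge\bar c$.

\emph{Step 2: a pointwise bound.} Define
\[
\Delta(y)=T(z)-T(y)-z^2\{\nu(z)-\nu(y)\}=\int_z^y(t^2-z^2)\frac{f(t)}{t^2}\,dt\ge0,
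\]
and let $\alpha=\nu(z)/T(z)$. By the association inequality,
\[
\alpha=\E R_z^{-3}/\E R_z^{-1}\ge\E R_z^{-2}.
\]
By \eqref{eq:huber}, $\chi(u)=u-\phi(u)$ is nondecreasing, while $\chi(u)/u$ is nonincreasing with values in $[0,\bar c]$. For $t<t'$, we therefore have
\[
0\le r(t')-r(t)\le\E\Big\{\frac{\chi(R_t)}{R_t}\Big(1-\frac{R_t}{R_{t'}}\Big)\Big\}
\le\bar c\,\E\Big(1-\frac{R_t^2}{R_{t'}^2}\Big)=\bar c\,(t'^2-t^2)\E R_{t'}^{-2}.
\]
If one of $t,t'$ equals $z$, then $t'\ge z$ and $\E R_{t'}^{-2}\le\alpha$. Thus $|r(t)-r(z)|\le\bar c\alpha|t^2-z^2|$ for all $t>0$. For either order of $y$ and $z$, we obtain
\[
\frac{K(z)-K(y)}{y^2}=\int_z^y\frac{r(t)f(t)}{y^2}\,dt\le\int_z^y\frac{r(t)f(t)}{t^2}\,dt
\le r(z)\{\nu(z)-\nu(y)\}+\bar c\alpha\Delta(y).
\]
Put $y=\Lambda$ and $\omega=\E\Lambda^{-2}$. By \eqref{eq:constraint}, $T(z)-\E T(\Lambda)=\E\Delta(\Lambda)\ge0$ and
\begin{equation}\label{eq:omega}
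\omega\{K(z)-\E_*K(\Lambda)\}\le\bar c\alpha\{T(z)-\E T(\Lambda)\}.
\end{equation}

\emph{Step 3: a lower bound for $\omega$.} If $\E_*K(\Lambda)\ge K(z)$, then \eqref{eq:star} holds because its right side is nonnegative. Assume the opposite. Integration by parts gives $T(y)=\E\{R(R-y)_+\}$. Hence $y^2\nu(y)\le T(y)$ and $K(y)\le T(y)$. Apply the association inequality to the nondecreasing functions $\phi(u)/u$ and $(1-y/u)_+$ under the density $u^2f(u)$. It gives $K(y)\ge g_0T(y)$. Consequently,
\[
\nu(z)=\E\nu(\Lambda)=\omega\,\E_*\{\Lambda^2\nu(\Lambda)\}\le\frac{\omega\,\E_*K(\Lambda)}{g_0}\le\frac{\omega K(z)}{g_0}\le\frac{\omega T(z)}{g_0}.
\]
So $\omega\ge g_0\alpha$, and Step 1 gives $\bar c\alpha/\omega\le v_0/g_0$. Now \eqref{eq:omega} implies \eqref{eq:star}.
\end{proof}

\subsection{Heteroscedastic normal errors}

Theorem \ref{thm:normal} covers variances that vary independently of the covariates. Finally, we let them depend on the covariates.

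\begin{theorem}\label{thm:het}
Under Conditions 1 and 3, if $d\to\infty$, then
\[
\|\bD(\hat\bxi-\bxi)\|^2\ge\|\bD(\hat\bxi^{LS}-\bxi)\|^2-o_p(d).
\]
\end{theorem}

\begin{proof}
The score $\psi$ is odd, so the variables $\psi(\eps_i)$ are independent and centered. They have bounded fourth moments. The squared norm of the leading term in \eqref{eq:lin} is a quadratic form in these variables, whose matrix has rank $d$ and bounded operator norm. Its mean and variance are therefore $O(d)$. The same holds for least squares. Hence
\begin{align*}
\|\bD(\hat\bxi-\bxi)\|^2&=\sum_i\E\psi(\eps_i)^2\,\|\Gamma^{-1}\bu_i\|^2+o_p(d),\\
\|\bD(\hat\bxi^{LS}-\bxi)\|^2&=\sum_i\sigma_i^2\|\bu_i\|^2+o_p(d).
\end{align*}
By \eqref{eq:stein}, $\E\psi(\eps_i)^2\ge\sigma_i^2g_i^2$. Also $\|g_i\Gamma^{-1}\bu_i\|^2\ge2g_i\bu_i^T\Gamma^{-1}\bu_i-\|\bu_i\|^2$. So it suffices to prove that
\begin{equation}\label{eq:lev}
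\sum_i\sigma_i^2g_i\bu_i^T\Gamma^{-1}\bu_i\ge\sum_i\sigma_i^2\|\bu_i\|^2 .
\end{equation}

Fix $t>0$ and let $\mathcal I=\{i:\sigma_i^2>t\}$. By \eqref{eq:stein}, there is $\gamma>0$ with $g_i\ge\gamma$ on $\mathcal I$ and $g_i\le\gamma$ off $\mathcal I$. Put
\[
\Sigma=\sum_{i\in\mathcal I}\bu_i\bu_i^T,\qquad \Gamma_1=\sum_{i\in\mathcal I}g_i\bu_i\bu_i^T,\qquad \Gamma_0=\Gamma-\Gamma_1 .
\]
Then $\Gamma_1\succeq\gamma\Sigma$ and $\Gamma_0\preceq\gamma(I-\Sigma)$. The quantity
\[
\tr\{\Gamma_1(\Gamma_0+\Gamma_1)^{-1}\}=d-\tr\{\Gamma_0(\Gamma_0+\Gamma_1)^{-1}\}
\]
is nonincreasing in $\Gamma_0$ and nondecreasing in $\Gamma_1$ for the semidefinite order. Replace first $\Gamma_0$ by $\gamma(I-\Sigma)$, and then $\Gamma_1$ by $\gamma\Sigma$. The sum stays invertible, and we get $\tr(\Gamma_1\Gamma^{-1})\ge\tr\Sigma$. Integration over $t$ gives \eqref{eq:lev}.
\end{proof}

\section{Numerical illustration}

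In this section, we evaluate the bounds and apply them to the two error settings simulated by Lin, Huang and Ma (2022).

\subsection{Setting I: homoscedastic errors}

Table \ref{tab} lists the bounds for the standard grid. The infimum is the same in all three classes, since it is approached by normal mixtures. The suprema in the last two rows come from integrating the piecewise linear score \eqref{eq:huber}. For the uniform law, its knots are $(1-\sqrt{1-c_l^2})/c_l$. For the normal law with $L=9$, they are approximately $0.1617$, $0.3371$, $0.5492$ and $0.8616$.

\begin{table}[h]
\centering
\caption{Efficiency of CER relative to least squares on the standard grid}\label{tab}
\medskip
\begin{tabular}{l|cc|cc|l}
\hline
 & \multicolumn{2}{c|}{$L=9$} & \multicolumn{2}{c|}{$L\to\infty$} & \\
Error class & inf & sup & inf & sup & Maximizing law\\
\hline
All (Condition 2) & 0.31 & 1.86 & $1/4$ & $9/4$ & symmetric two-point\\
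Symmetric unimodal & 0.31 & 1.16 & $1/4$ & 1.21 & uniform\\
Normal scale mixture & 0.31 & 0.99 & $1/4$ & $\le1$ & normal\\
\hline
\end{tabular}
\end{table}

The simulated errors $N(0,1)$ and $t(4)/\sqrt2$ both belong to the last row. For both, the CER oracle has strictly larger asymptotic variance than the oracle at the single level $1/2$.

\subsection{Setting II: heteroscedastic errors}

In the second setting, the error is normal given the covariates, with a standard deviation between $0$ and $2$. Conditionally on the design, this is the error model of Theorem \ref{thm:het}. Under the conditions of that theorem, CER again has no first-order advantage.

The published simulations favor CER in both settings. They use $n=500$ and include variable selection, so our theorems do not contradict them. The theorems do indicate that the advantage has a source other than oracle efficiency. One candidate, which we have not tested, is that summing $L$ losses changes the effective strength and concavity of the penalty.

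\section{Summary and discussion}

We have found the exact best and worst efficiency of CER for i.i.d.\ errors under Condition 2, for every choice of levels and positive weights. This answers the efficiency part of the question about $L\to\infty$ in Lin, Huang and Ma (2022), with the limit in $L$ taken after the limit in $n$. The information bound corresponds to the relative efficiency $\sigma^2\mathcal J$, where $\mathcal J$ is the Fisher information for location. The standard grid cannot approach this bound when $\sigma^2\mathcal J>9/4$. No sequence of levels and positive weights can approach it at a non-normal scale mixture of normals, because there $\sigma^2\mathcal J>1$. For Laplace errors, for example, CER retains at most half of the information.

Formula \eqref{eq:huber} explains the contrast with CQR. The CER score is the least squares score \emph{minus} a positive combination of Huber scores, so it gives large residuals more relative weight. An improvement at normal mixtures needs negative weights or a different loss, such as the convex losses learned from the data by Feng, Kao, Xu and Samworth (2024). We have not treated skewed unimodal errors as a separate class, or dimensions proportional to $n$. The sharp constants in these cases remain to be found.

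\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
We treat Conditions 2 and 3 together. Let $\mathbf e_l$ be the $l$th unit vector of $\mathbb R^L$, and put $\bv_{il}=(n^{-1/2}\mathbf e_l^T,\bu_i^T)^T$. Since $\sum_i\bu_i=0$ and $\sum_i\bu_i\bu_i^T=I$,
\begin{equation}\label{eq:gram}
\sum_{i,l}w_l\bv_{il}\bv_{il}^T=\operatorname{diag}(w_1,\dots,w_L,I).
\end{equation}
After an affine change of parameters, \eqref{eq:cer} becomes
\[
\mathcal Q(\bt)=\sum_{i,l}w_l\rho_{\tau_l}(\eps_i-b_l-\bv_{il}^T\bt).
\]
The last $d$ coordinates of its minimizer $\hat\bt$ are $(\bD^T\bD)^{1/2}(\hat\bxi-\bxi)$. By \eqref{eq:gram}, $\mathcal Q$ is strongly convex with a modulus that does not depend on $n$. Define
\[
\mathbf s=\sum_{i,l}w_l\psi_l(\eps_i)\bv_{il},\qquad
\mathbf H=\sum_{i,l}w_l\E\psi_l'(\eps_i)\bv_{il}\bv_{il}^T,\qquad
\tilde\bt=\mathbf H^{-1}\mathbf s .
\]
The definition of $b_l$ gives $\sum_i\E\psi_l(\eps_i)=0$. Also $\E\psi(\eps_i)=0$ for each $i$, by symmetry in the case of Condition 3. So $\mathbf s$ is centered. Since $\operatorname{Var}\psi_l(\eps_i)\le\operatorname{Var}\eps_i$, equation \eqref{eq:gram} shows that the covariance matrices of $\mathbf s$ and $\tilde\bt$ have bounded operator norm. Thus $\|\tilde\bt\|=O_p(\sqrt d)$, and the first $L$ coordinates of $\tilde\bt$ are $O_p(1)$. As $\max_i\|\bu_i\|^2\ge d/n$, Condition 1 gives
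\begin{equation}\label{eq:small}
\max_{i,l}|\bv_{il}^T\tilde\bt|=o_p(1),\qquad \sum_{i,l}\|\bv_{il}\|^4\to0 .
\end{equation}

Let $\bar a_{il}$ be the average slope of $\psi_l$ between $\eps_i$ and $\eps_i-\bv_{il}^T\tilde\bt$. Then
\[
\nabla\mathcal Q(\tilde\bt)=\mathbf M\tilde\bt,\qquad
\mathbf M=\sum_{i,l}w_l\{\bar a_{il}-\E\psi_l'(\eps_i)\}\bv_{il}\bv_{il}^T .
\]
Fix $\eta>0$ and let $I_{il}=1(\tau_l\ne1/2,\ |\eps_i-b_l|\le\eta)$. By \eqref{eq:small}, with probability tending to one, $|\bar a_{il}-\psi_l'(\eps_i)|\le I_{il}$ for all $i$ and $l$. For any independent variables $\zeta_i\in[0,1]$,
\[
\E\Big\|\sum_i(\zeta_i-\E\zeta_i)\bv_{il}\bv_{il}^T\Big\|_F^2\le\sum_i\|\bv_{il}\|^4\to0 .
\]
Apply this to $\psi_l'(\eps_i)$ and to $I_{il}$, for each $l$. It gives $\|\mathbf M\|_{op}\le\max_{i,l}\E I_{il}+o_p(1)$.

The first term tends to zero with $\eta$, uniformly in $n$. Under Condition 2, this holds because there are no atoms at the nonzero $b_l$. Under Condition 3, these $b_l$ are bounded away from zero by \eqref{eq:bsize}, and every centered normal density is at most $1/|x|$ at $x$. Hence $\|\nabla\mathcal Q(\tilde\bt)\|=o_p(\sqrt d)$. Strong convexity gives $\|\hat\bt-\tilde\bt\|=o_p(\sqrt d)$.

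Split $\tilde\bt$ into its intercept block $\tilde\bt_1$ and its slope block $\tilde\bt_2$. Then
\[
\tilde\bt_2=\Gamma^{-1}\sum_i\bu_i\psi(\eps_i)-\Gamma^{-1}\mathbf H_{21}\tilde\bt_1 .
\]
The last term is $O_p(1)$, which proves (ii).

Under Condition 2, $\mathbf H_{21}=0$ and $\Gamma=\E\psi'(\eps)I$, so \eqref{eq:lin} holds whether or not $d$ diverges. For fixed $d$, the Lindeberg theorem gives the normal limit. For $d\to\infty$, write
\[
\frac1d\Big\|\sum_i\bu_i\psi(\eps_i)\Big\|^2=\sum_i\frac{\|\bu_i\|^2}d\psi(\eps_i)^2+\frac1d\sum_{i\ne j}\bu_i^T\bu_j\,\psi(\eps_i)\psi(\eps_j).
\]
The first sum is a weighted average of i.i.d.\ integrable variables whose largest weight tends to zero. It converges in probability to $\E\psi(\eps)^2$. The second term is centered, with variance at most $2\{\E\psi(\eps)^2\}^2/d$. This proves (i).
\end{proof}

\end{document}
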